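# Null Controllability of the 2D Heat Equation from Thin Boundary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation on $(0,L)\times(0,1)$ when the boundary flux is a measure carried by a prescribed closed set $E$. For rational $L^2$ we determine the minimal null control time of every such set: it is the exponential rate at which eigenfunctions can be small on $E$. For arbitrary $L$ we determine it provided $E$ contains at least $(\log\log 1/\delta)^{80}$ points $\delta$ apart for all small $\delta$. A constant times $\log\log 1/\delta$ such points are always needed. The controls are Gevrey in time of every order $s>1$, and they may act through a single, extremely fast converging sequence of points.

## I. Introduction

In one dimension, null controllability of the heat equation was obtained by the moment method [1]. Dolecki [2] showed that the minimal time for control from a point is governed by the size of the eigenfunctions at that point. In higher dimensions, control from open sets is due to [3], [4]. Martin, Rosier and Rouchon used flatness to construct Gevrey controls on a rectangle [5], and later on cylinders [6]. Their control acts on an entire side.

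Much smaller control sets have since been allowed. These include boundary sets of positive measure [7], interior sets of large enough Hausdorff dimension [8], [9], and sets of positive logarithmic Hausdorff content [10], [11]. Certain countable and product sets are treated in [9], and a spectral inequality on fractal boundary sets is proved in [12]. Finite sets never suffice in dimension two [9, Prop. 3.3]. It is suggested in [9, §3.1] that the analogue of Dolecki's condition should be that the set is not well approximated by nodal sets. To our knowledge, no such characterization has been proved in dimension two. There, the results on sets of measure zero rest on a spectral inequality in at least one variable, as does the moment method of [13].

We study the system
$$\theta_t=\Delta\theta\ \text{ in }\Omega:=(0,L)\times(0,1),\qquad \partial_{\mathbf n}\theta=u(t)\ \text{ on }\partial\Omega,\qquad \theta(0)=\theta_0\in L^2(\Omega).\tag{1}$$
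Here $u(t)$ is a real measure on a nonempty closed set $E\subset\partial\Omega$, with total variation bounded in $t$. We say that $E$ is *controlling in time $T$* if every $\theta_0$ can be steered to $\theta(T)=0$.

Write $|\psi|_E:=\max_E|\psi|$, and let $\|\cdot\|$ denote the $L^2$ norm of a function or the total variation of a measure. For each Neumann eigenvalue $\lambda$ set
$$\eta(\lambda):=\min\{|\psi|_E:\ -\Delta\psi=\lambda\psi,\ \partial_{\mathbf n}\psi=0,\ \|\psi\|=1\},\qquad T_{\rm eig}:=\limsup_{\lambda\to\infty}\frac1\lambda\log\frac1{\eta(\lambda)},$$
with $T_{\rm eig}:=\infty$ if some $\eta(\lambda)$ vanishes. Let $\mathcal N(\delta)$ be the largest number of points of $E$ at mutual distances at least $\delta$. We prove the following.

- If $L^2$ is rational, every closed $E\subset\partial\Omega$ is controlling for $T>T_{\rm eig}$, and is not controlling for $T<T_{\rm eig}$ (Theorem 3).
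- The same holds whenever $L^2$ is not a Liouville number and
$$\mathcal N(\delta)\ge(\log\log 1/\delta)^{80}\quad\text{for all small }\delta.\tag{H}$$
Under (H) it holds for every $L$ if eigenspaces are replaced by spectral windows of bounded length (Theorem 2).
- For every $L$, a controlling set satisfies $\mathcal N(\delta)\ge c\log\log1/\delta$ for small $\delta$ (Theorem 4).

For instance, on the unit square consider the points $x_*+\exp(-k^{\alpha\log\log k})$ of one side, together with $x_*$. They are controlling in every time if $\alpha<1/\log2$, and in no time if $\alpha>1/\log 2$.

Such sets are out of reach of spectral inequalities. Suppose $E$ lies in one side and $\mathcal N(\delta)\le(\log1/\delta)^\beta$ with $\beta<1/2$. A dimension count then gives normalized sums of eigenfunctions, with eigenvalues at most $\Lambda$, that are $O(\exp(-c\Lambda^{1/(2\beta)}))$ on $E$. Dissipation cannot compensate for this.

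We use instead the fact that $\sum1/\lambda$ diverges only logarithmically. A very coarse spatial resolution separates almost every mode from its spectral neighbours (Section II). The remaining modes satisfy the Müntz condition and can be treated as in one dimension (Section III). Examples are given in Section IV.

From [5] we keep the idea of writing the control as a series of derivatives of Gevrey functions, although we do not parameterize all trajectories. Lemma 1 is a version of the Luxemburg–Korevaar construction [14]. The second factor in (6) is the Post–Widder kernel. The grouping of close eigenvalues is borrowed from the block moment method [15].

We now fix notation. A *mode* is a pair $p=(j,n)$ of nonnegative integers, with
$$\psi_p=\cos(j\pi x_1/L)\cos(n\pi x_2),\qquad \lambda_p=a_1j^2+a_2n^2,\qquad a_1=\pi^2/L^2,\quad a_2=\pi^2 .$$
System (1) means that $\theta_p:=\int_\Omega\theta\psi_p$ satisfies $\dot\theta_p=-\lambda_p\theta_p+\langle u,\psi_p\rangle$. Since $\sum(1+\lambda_p)^{-2}<\infty$, we have $\theta\in C([0,T];L^2(\Omega))$. Set $v(t)=u(T-t)$, extended by zero. Then $\theta(T)=0$ is equivalent to
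$$\mathcal M_q(v):=\int_0^\infty e^{-\lambda_qt}\langle v(t),\psi_q\rangle\,dt=-e^{-\lambda_qT}\theta_q(0)\quad\text{for all }q.\tag{2}$$

A smooth function $v$ on $\mathbb R$, with real or measure values, is *regular* if for each $s\in(1,2)$ there is $C_s$ such that $\|v^{(k)}(t)\|\le C_s^{k+1}k!^s$ for all $k,t$. A family is *uniformly regular* if its members share the constants $C_s$. Any $\ell^1$ combination of such a family is regular.

Finally, $\tau(k)$ is the number of positive divisors of $|k|$. We use the classical estimates [16], [17]
$$\sum_{k\le X}\tau(k)^2=O(X\log^3X),\qquad\sum_{k\le X}\tau(k)^3=O(X\log^7X),\qquad\log\tau(k)\le(\log2+o(1))\frac{\log k}{\log\log k}.$$
The constants $c,C>0$ may change from line to line.

## II. Almost all modes can be steered independently

For an integer $l\ge0$, let $V_l$ be the span of the $\psi_p$ with $\lambda_p$ in the *window* $[l-1,l+1]$, and let $d_l=\dim V_l$. Since $a_2>2$, the modes of a window have distinct indices $j$. Hence $d_l\le C\sqrt{1+l}$. Moreover
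$$\sum_{l\le\Lambda}d_l^2\le C\Lambda\log^3\Lambda.\tag{3}$$
Indeed, let $\rho(k)$ count the pairs $0\le j,j'\le C\sqrt\Lambda$ with $j'^2-j^2=k$. Then $\rho(0)\le C\sqrt\Lambda$, and $\rho(k)\le\tau(k)$ for $k\neq0$. The left side of (3) is at most
$$3\sum_{|a_1k+a_2k'|\le2}\rho(k)\rho(k')\le C\sum_k\rho(k)^2,$$
which gives (3).

Choose $\beta_l\in(l,l+1)$ at distance at least $c/(1+l)$ from the spectrum, and put $\beta_{-1}=-1$. The *blocks* $\mathcal C_l:=\{p:\beta_{l-1}<\lambda_p<\beta_l\}$ partition the modes, and $\psi_p\in V_l$ for $p\in\mathcal C_l$. If $p$ and $q$ lie in different blocks, then $|\lambda_p-\lambda_q|\ge c/(1+\lambda_p)$.

We first construct profiles in time.

**Lemma 1.** *Let $\varepsilon>0$. Let $Z\subset\mathbb C$ be symmetric under conjugation and have $O(R/\log^2R)$ elements of modulus at most $R$. There is a uniformly regular family of real functions $f_Y$, indexed by the symmetric subsets $Y\subset Z$ and supported in $[0,\varepsilon]$, with Laplace transforms*
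$$G_Y(\lambda)=\Phi(\lambda)\prod_{z\in Y}(1-\lambda/z).$$
*Here $\Phi$ is independent of $Y$, and the factor for $z=0$ is read as $\lambda$. For every $c>0$ there is $C$, independent of $Y$, such that*
$$|G_Y(\lambda)|\ge C^{-1}e^{-2\varepsilon\lambda}\quad\text{if }\lambda\ge0\text{ and }\operatorname{dist}(\lambda,Y)\ge c/(1+\lambda).\tag{4}$$

*Proof.* List the numbers $\sqrt{12}/|z|$ for $z\in Z\setminus\{0\}$, and $1/(k\log^2k)$ for $k\ge2$. Delete finitely many so that the remaining ones, $\ell_i$, have sum at most $\varepsilon$. Put
$$\Phi(\lambda)=\prod_i\frac{1-e^{-\ell_i\lambda}}{\ell_i\lambda}.$$
This is the Laplace transform of a probability measure on $[0,\varepsilon]$, so $\Phi(\lambda)\ge e^{-\varepsilon\lambda}$ for $\lambda\ge0$.

Let $\lambda=\mathrm i\omega$ with $\omega$ real. Since $\sin^2x\le x^2/(1+x^2/3)$, the $i$-th factor of $\Phi$ has modulus at most $(1+\ell_i^2\omega^2/12)^{-1/2}$. Grouping conjugate pairs, we also have
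$$\prod_{z\in Y\setminus\{0\}}|1-\mathrm i\omega/z|\le\prod_{z\in Z\setminus\{0\}}(1+\omega^2/|z|^2)^{1/2}.$$
All but finitely many factors on the right are cancelled by factors of $\Phi$. The factors with $\ell_i=1/(k\log^2k)$ then give $|G_Y(\mathrm i\omega)|\le C_se^{-|\omega|^{1/s}}$ for every $s>1$, uniformly in $Y$.

The product over $Y$ has exponential type zero, because $\sum_{z\ne0}1/|z|<\infty$. The Paley–Wiener theorem gives $f_Y$ with the required support, and Fourier inversion gives uniform regularity.

In (4), there are $O(\lambda/\log^2\lambda)$ factors with $|z|\le2\lambda$, each of modulus at least $c'(1+\lambda)^{-2}$. Each other factor has modulus at least $e^{-2\lambda/|z|}$. The product over $Y$ is therefore at least $C^{-1}e^{-o(\lambda)}$ in modulus. ∎

Next we construct profiles in space.

**Lemma 2.** *Let $H\ge m\ge1$ be integers and $0<\delta\le1$. Let $X\subset[0,\pi]$ consist of $4m^3$ points at mutual distances at least $\delta$. There is a real measure $\nu$ on $X$ with $\|\nu\|\le(4m^2/\delta)^{4m^2}$ such that $g(h):=\int\cos(h\xi)\,d\nu(\xi)$ satisfies*
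$$g(0)=1,\qquad\max_{|h|\le H}|g(h)|\le2,\qquad\sum_{|h|\le H}g(h)^2\le CH/m,$$
*where $h$ runs over the integers and $C$ is absolute.*

*Proof.* Suppose first that $X$ contains $m$ points $\xi_i$ at mutual distances at least $1/H$. Take the uniform probability measure on them, and apply the large sieve inequality [16]
$$\sum_{|h|\le H}\Big|\sum_ib_ie^{\mathrm ih\xi_i}\Big|^2\le CH\sum_i|b_i|^2 .$$

Otherwise, with $d=m^2$, there are $4d$ points of $X$ within $1/H$ of some $\xi_0$. In the variable $y=H(\xi-\xi_0)$ they lie in $[-1,1]$. Let $I$ denote Lagrange interpolation at these nodes, and define
$$\langle\nu,f\rangle:=[(1+\partial_y^2)^dIf](0).$$
Clearly $g(0)=1$. The $k$-th derivative at $0$ of each Lagrange basis polynomial is at most $(4d)^k\delta^{-4d}$ in modulus. Hence $\|\nu\|\le4d\,2^d(4d)^{2d}\delta^{-4d}\le(4d/\delta)^{4d}$.

By Rolle's theorem, $|(f-If)^{(k)}(0)|\le\max_{[-1,1]}|f^{(4d)}|/(4d-k)!$ for $k\le2d$. Taking $f(y)=\cos(h\xi_0+hy/H)$ with $|h|\le H$ gives
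$$|g(h)|\le(1-h^2/H^2)^d+\frac{2^d}{(2d)!}\le e^{-m^2h^2/H^2}+m^{-2}.$$
The two remaining bounds follow. ∎

The next lemma shows that these profiles distinguish most modes from their spectral neighbours.

**Lemma 3.** *Assume (H). Let $N$ be large, and put $W=\log^2N$ and $\kappa(x)=(1+x^2/W^2)^{-1}$. To each mode $p$ with $N^2\le\lambda_p<4N^2$ one can attach a measure $\nu_p$ on $E$, with $\|\nu_p\|\le2e^N$, so that the errors*
$$e_p:=\sum_{\lambda_q\le20N^2}\kappa(\lambda_q-\lambda_p)\,|\langle\nu_p,\psi_q\rangle-\delta_{pq}|$$
*satisfy $\sum_pe_p\le CN^2/\log^7N$.*

*Proof.* Put $m=\lceil\log^{25}N\rceil$. By (H), $\mathcal N(e^{-\sqrt N})\ge16m^3$ for large $N$. So one side of $\Omega$ contains $4m^3$ points of $E$ at mutual distances at least $e^{-\sqrt N}$. We suppose that this side is horizontal; otherwise exchange the two variables.

Write $p=(j,n)$ and $q=(j',n')$. Choose an integer $H$, comparable to $N$, that bounds $j+j'$ and $n+n'$ for all the modes involved. Lemma 2, in the variable $\xi=\pi x_1/L$, gives a measure $\nu$ with $\|\nu\|\le\exp(Cm^2\sqrt N)\le e^N$. Set $\nu_p=2\psi_p\nu$. Then
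$$\langle\nu_p,\psi_q\rangle=\pm\big(g(j'-j)+g(j'+j)\big),$$
with the plus sign when $q=p$.

The terms with $q=p$ contribute $\sum_p|g(2j)|\le CH^2m^{-1/2}$, by the Cauchy–Schwarz inequality. The terms with $j=j'$ and $n\ne n'$ contribute at most
$$CH\sum_{k\ne0}\tau(k)\kappa(a_2k)\le CHW^2.$$
The terms with $n=n'$ and $j\ne j'$ obey the same bound.

For the other terms, define
$$D(k):=\sum_{0<|k'|\le H^2}\tau(k')\,\kappa(a_1k+a_2k').$$
Summing first over $n\neq n'$, we see that their contribution is at most
$$\sum_{j\ne j'}\big(|g(j'-j)|+|g(j'+j)|\big)D(j'^2-j^2)\le C\Big(\frac{H^2}m\Big)^{1/2}\Big(\sum_{0<|k|\le H^2}\tau(k)D(k)^2\Big)^{1/2}.\tag{5}$$
The matrix $\kappa(a_1k+a_2k')$ has row and column sums $O(W)$, so its norm on $\ell^3$ is $O(W)$. By Hölder's inequality, the last sum in (5) is at most
$$CW^2\sum_{1\le k\le H^2}\tau(k)^3\le CW^2H^2\log^7H.$$
Thus (5) is $O(N^2m^{-1/2}W\log^{7/2}N)=O(N^2/\log^7N)$. ∎

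**Theorem 1.** *Assume (H) and let $\varepsilon>0$. There is a union of blocks $\mathcal B$ with*
$$\#\{p\in\mathcal B:\lambda_p\le\Lambda\}=O(\Lambda/\log^2\Lambda)$$
*and the following property. Given real numbers $c_q=O(e^{-3\varepsilon\lambda_q})$, $q\notin\mathcal B$, there is a regular function $v$, with values in the measures on $E$ and support in $[0,2\varepsilon]$, such that*
$$\mathcal M_q(v)=c_q\quad(q\notin\mathcal B),\qquad\mathcal M_q(v)=0\quad(q\in\mathcal B).$$
*The function $v$ depends linearly on $(c_q)$.*

*Proof.* Let $N_0\ge1/\varepsilon$ be a large power of $2$. For $\lambda_p\ge N_0^2$, let $N$ be the power of $2$ with $N^2\le\lambda_p<4N^2$, and take $\nu_p,e_p,W,\kappa$ from Lemma 3.

Put $z_k=(k+\mathrm i)\log^2k$ for $k\ge2$. Let $z=z(p)$ be the last $z_k$ whose real part is at most $\lambda_p$. Both $\operatorname{Im}z$ and $|\lambda_p-z|$ are comparable to $W$. Define
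$$K_p(\lambda):=\frac{|\lambda_p-z|^2}{(\lambda-z)(\lambda-\bar z)}\Big(\frac\lambda{\lambda_p}e^{1-\lambda/\lambda_p}\Big)^N.\tag{6}$$
Then $K_p(\lambda_p)=1$. For $\lambda\ge0$ the second factor is at most $1$, and the first is at most $C_0\kappa(\lambda-\lambda_p)$ for some absolute constant $C_0$.

Call $p$ *defective* if $\lambda_p<N_0^2$ or $e_p>1/(4C_0)$. By Lemma 3, there are $O(\Lambda/\log^7\Lambda)$ defective modes below $\Lambda$. Let $\mathcal B$ be the union of the blocks that contain one. By (3) and the Cauchy–Schwarz inequality, $\mathcal B$ has $O(\Lambda/\log^2\Lambda)$ modes below $\Lambda$.

For $p\notin\mathcal B$ put $B_{qp}=K_p(\lambda_q)\langle\nu_p,\psi_q\rangle$. We claim that
$$\sum_q|B_{qp}-\delta_{qp}|\le\tfrac12.\tag{7}$$
The modes with $\lambda_q\le20N^2$ contribute at most $C_0e_p\le1/4$. For the others, $y=\lambda_q/\lambda_p\ge5$, so $ye^{2-y}\le e^{-y/4}$ and
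$$|B_{qp}|\le2C_0(ye^{2-y})^N\le2C_0e^{-\lambda_q/(16N)}.$$
Their total contribution is $O(Ne^{-N/2})$, which is below $1/4$ if $N_0$ is large. This proves (7).

Apply Lemma 1 to $Z=\{\lambda_q:q\in\mathcal B\}\cup\{z_k,\bar z_k:k\ge2\}$. For $p\notin\mathcal B$ set
$$v_p(t):=\frac{|\lambda_p-z|^2}{|z|^2}\Big(\frac e{\lambda_p}\Big)^Nf^{(N)}_{Z\setminus\{z,\bar z\}}\Big(t-\frac N{\lambda_p}\Big)\,\nu_p .$$
This function is supported in $[0,2\varepsilon]$. Its scalar factor has Laplace transform $G_ZK_p$, so
$$\mathcal M_q(v_p)=G_Z(\lambda_q)B_{qp}.$$
In particular $\mathcal M_q(v_p)=0$ for $q\in\mathcal B$. For $1<s<2$, the inequality $(N+k)!\le2^{N+k}N^Nk!$ gives
$$\|v_p^{(k)}(t)\|\le C_s^{k+1}k!^s\,(C_sN^{s-2})^N.$$
The last factor is bounded in $N$, so the $v_p$ are uniformly regular.

By (4), the sequence $b_q=c_q/G_Z(\lambda_q)$, $q\notin\mathcal B$, belongs to $\ell^1$. Restrict the matrix $B$ to indices outside $\mathcal B$. By (7), the series $y=\sum_{k\ge0}(I-B)^kb$ converges in $\ell^1$ and solves $By=b$. The function $v=\sum_{p\notin\mathcal B}y_pv_p$ has the required properties. ∎

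## III. Null controllability

The control is built in two steps. The modes of $\mathcal B$ are steered block by block, at a cost read off from a finite-dimensional test. Theorem 1 then steers all the other modes without disturbing them.

The test is
$$h_l:=\min_{\psi\in V_l,\ \|\psi\|=1}\ \max_{0\le k<d_l}|\Delta^k\psi|_E,\qquad T_{\rm win}:=\limsup_{l\to\infty}\frac1l\log\frac1{h_l}.$$
We put $h_l=1$ if $d_l=0$, and $T_{\rm win}=\infty$ if some $h_l$ vanishes. Since $d_l\log l=o(l)$, both $T_{\rm win}$ and $T_{\rm eig}$ are nonnegative.

To compare the two times, fix $\gamma\ge2$ and cut the eigenvalues of window $l$ into *groups* at every gap of length at least $l^{-\gamma}$. Suppose $L^2$ is not a Liouville number, which includes the rational case. Then distinct eigenvalues of size $O(l)$ differ by at least a fixed negative power of $l$. In that case we take $\gamma$ so large that, for large $l$, each group is a single eigenvalue.

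**Lemma 4.** *All the $h_l$ are positive if and only if all the $\eta(\lambda)$ are. For a nonempty window, let $h_l'$ be the minimum of $|\psi|_E$ over normalized $\psi$ spanned by the modes of a single group. Then $h_l\ge e^{-o(l)}h'_l$. If $L^2$ is not a Liouville number, then $T_{\rm win}=T_{\rm eig}$.*

*Proof.* A normalized $\psi\in V_l$ has a component of norm at least $d_l^{-1/2}$ in some group. Put $\psi'=\prod_\mu(-\Delta-\mu)\psi$, where $\mu$ runs over the eigenvalues of the window outside this group. Then $\psi'$ is spanned by the group, and
$$\|\psi'\|\ge d_l^{-1/2}l^{-\gamma d_l},\qquad|\psi'|_E\le(l+2)^{d_l}\max_{k<d_l}|\Delta^k\psi|_E.$$
This proves the inequality. The same argument with a single eigenvalue in place of a group shows that $h_l=0$ forces some $\eta(\lambda)=0$. Conversely, $h_l\le(l+2)^{d_l}\eta(\lambda)$ for each eigenvalue $\lambda$ of the window. The first and last assertions follow. ∎

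**Theorem 2.** *Let $L>0$ be arbitrary and let $E\subset\partial\Omega$ be closed.*

*(i) If $E$ is controlling in time $T$, then $T\ge T_{\rm win}$.*

*(ii) If (H) holds and $T>T_{\rm win}$, then $E$ is controlling in time $T$. The control can be chosen regular, linear in $\theta_0$, and supported in $[t_0,T]$ for any prescribed $t_0\in(0,T)$.*

*Proof.* (i) For a finite combination $\psi$ of modes, (2) gives
$$\int_\Omega\theta_0\,e^{T\Delta}\psi=-\int_0^T\langle v(t),e^{t\Delta}\psi\rangle\,dt.$$
This holds for every $\theta_0$, with $v$ depending on $\theta_0$. The uniform boundedness principle therefore yields
$$\|e^{T\Delta}\psi\|\le C\sup_{0\le t\le T}|e^{t\Delta}\psi|_E.\tag{8}$$
On $V_l$ we have $e^{t\Delta}=Q_t(-\Delta)$, where $Q_t$ has degree less than $d_l$ and interpolates $e^{-t\lambda}$ at the eigenvalues of the window. By Newton's formula, the moduli of its coefficients sum to at most $e^t(l+2)^{d_l}$. Applying (8) to a minimizer for $h_l$ gives
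$$e^{-T(l+1)}\le Ce^T(l+2)^{d_l}h_l.$$
Hence every $h_l$ is positive and $T_{\rm win}\le T$.

(ii) Choose $\varepsilon>0$ with $T\ge T_{\rm win}+7\varepsilon$ and $T-4\varepsilon\ge t_0$. Take $\mathcal B$ from Theorem 1, and apply Lemma 1 to $Z=\{\lambda_q:q\in\mathcal B\}$.

Let $p\in\mathcal C_l\subset\mathcal B$. The coefficient of $\psi_p$ in $\psi\in V_l$ is bounded by $Ch_l^{-1}\max_{k<d_l}|\Delta^k\psi|_E$. By the Hahn–Banach theorem, there are measures $\mu_{p,k}$ on $E$, $0\le k<d_l$, such that
$$\sum_k\|\mu_{p,k}\|\le C/h_l,\qquad\sum_k\lambda_q^k\langle\mu_{p,k},\psi_q\rangle=\delta_{pq}\quad(q\in\mathcal C_l).$$
With $Y_p=Z\setminus\{\lambda_q:q\in\mathcal C_l\}$, define
$$w_p(t):=\sum_{k<d_l}f^{(k)}_{Y_p}(t-3\varepsilon)\,\mu_{p,k}.$$
Since $G_{Y_p}$ vanishes on the other blocks of $\mathcal B$,
$$\mathcal M_q(w_p)=\delta_{pq}\,e^{-3\varepsilon\lambda_p}G_{Y_p}(\lambda_p)\qquad(q\in\mathcal B).$$
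We have $h_l^{-1}\le Ce^{(T_{\rm win}+\varepsilon/2)l}$ and $C^{d_l}d_l!^2=e^{o(l)}$. So the functions $e^{-(T_{\rm win}+\varepsilon)\lambda_p}w_p$ are uniformly regular. Put
$$w:=-\sum_{p\in\mathcal B}\frac{e^{(3\varepsilon-T)\lambda_p}\,\theta_p(0)}{G_{Y_p}(\lambda_p)}\,w_p .$$
By (4), the coefficient of $w_p$ is $O(e^{-(T_{\rm win}+2\varepsilon)\lambda_p})$. Hence $w$ is regular, and it satisfies (2) for all $q\in\mathcal B$.

Since $w$ is supported in $[3\varepsilon,4\varepsilon]$, the numbers
$$c_q:=-e^{-\lambda_qT}\theta_q(0)-\mathcal M_q(w),\qquad q\notin\mathcal B,$$
are $O(e^{-3\varepsilon\lambda_q})$. Let $v$ be the function that Theorem 1 associates with them. Then $v+w$ satisfies (2) for every $q$, and $u(t)=(v+w)(T-t)$ is the required control. ∎

For rational $L^2$, the eigenfunction test itself forces (H).

**Theorem 3.** *Let $L^2$ be rational and let $E\subset\partial\Omega$ be any nonempty closed set. If $T>T_{\rm eig}$, then $E$ is controlling in time $T$, with controls as in Theorem 2(ii). If $T<T_{\rm eig}$, it is not controlling in time $T$.*

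*Proof.* By Lemma 4 and Theorem 2, it suffices to derive (H) from $T_{\rm eig}<\infty$.

Let $r(\lambda)$ be the multiplicity of $\lambda>0$. If $\mathcal N(\delta)<r(\lambda)$, some normalized eigenfunction vanishes on a maximal $\delta$-separated subset of $E$. Its gradient is $O(\lambda)$, so $\eta(\lambda)\le C\lambda\delta$. Fixing $K>T_{\rm eig}$, we obtain
$$\mathcal N(e^{-K\lambda})\ge r(\lambda)\quad\text{for all large eigenvalues }\lambda.\tag{9}$$

Write $L^2=P/Q$ and $D=PQ$. The mode $(Pj,n)$ has eigenvalue $\pi^2(n^2+Dj^2)$. The form $n^2+Dj^2$ represents infinitely many primes [18, Thm. 9.12]. Choose $81$ of them that do not divide $2D$, and write them as $\omega_i\bar\omega_i$ with $\omega_i\in\mathbb Z[\sqrt{-D}]$. Let $R$ be their product.

The $\omega_i$ and $\bar\omega_i$ generate distinct prime ideals in the ring of integers of $\mathbb Q(\sqrt{-D})$. So the numbers $\prod_i\omega_i^{k_i}\bar\omega_i^{\,k-k_i}$, with $0\le k_i\le k$, are distinct, and they all have norm $R^k$. Consequently
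$$r(\pi^2R^k)\ge(k+1)^{81}/4.$$
For small $\delta$, apply (9) with the largest $k$ such that $\exp(-K\pi^2R^k)\ge\delta$. This gives $\mathcal N(\delta)\ge c(\log\log1/\delta)^{81}$, which implies (H). ∎

For general $L$, the double logarithm in (H) is the correct scale. The proof is a quantitative form of the Müntz obstruction to control from finitely many points.

**Theorem 4.** *For every $L$, if $E$ is controlling in time $T$, then*
$$\liminf_{\delta\to0}\frac{\mathcal N(\delta)}{\log\log1/\delta}\ge\frac L{4\pi T}.$$

*Proof.* We may assume that the lower limit is finite, and let $\delta\to0$ along a sequence realizing it. Put $\Lambda=(2T)^{-1}\log(1/\delta)$. Let $X\subset E$ be a $\delta$-separated set with $|X|=\mathcal N(\delta)$, so that $|X|=O(\log\Lambda)$. Let $F$ be the span of the modes with $\log\Lambda\le\lambda_p\le\Lambda$.

For $\psi\in F$, replacing $E$ by $X$ changes the right side of (8) by at most
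$$C\delta\Lambda\|\psi\|\le C\Lambda e^{-T\Lambda}\|e^{T\Delta}\psi\|.$$
Hence (8) holds on $F$ with $X$ in place of $E$, uniformly for small $\delta$. Fix $\varepsilon>0$ and apply this inequality to $\int_0^\varepsilon e^{s\Delta}\psi\,ds$. We get
$$\|e^{(T+\varepsilon)\Delta}\psi\|\le C_\varepsilon[\psi],\qquad\text{where }[\psi]^2:=\int_0^\infty\sum_{x\in X}|e^{t\Delta}\psi(x)|^2dt .$$
Thus $[\,\cdot\,]$ is a Euclidean norm on $F$, and $e^{t\Delta}$ is a contraction for it.

Now use the boundedness of $e^{\varepsilon\Delta}:L^2\to L^\infty$ and the bound $\lambda_p\ge\log\Lambda$ on $F$. They give
$$[e^{t\Delta}\psi]\le C_\varepsilon|X|^{1/2}\Lambda^{-(t-T-2\varepsilon)}[\psi]\qquad(t\ge T+2\varepsilon).$$
So $J:=(-\Delta)^{-1}=\int_0^\infty e^{t\Delta}dt$ has operator norm at most $T+3\varepsilon+o(1)$ on $(F,[\,\cdot\,])$.

In the associated scalar product, $(J\psi,\psi)=\frac12\sum_{x\in X}(J\psi)(x)^2$. The symmetric part of $J$ therefore has rank at most $|X|$, and
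$$\sum_{\log\Lambda\le\lambda_p\le\Lambda}\frac1{\lambda_p}=\operatorname{tr}J\le|X|\,(T+3\varepsilon+o(1)).$$
By Weyl's law, the left side is asymptotic to $\frac L{4\pi}\log\log(1/\delta)$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

## IV. Examples

From now on $E$ is a closed subset of the side $\Gamma=[0,L]\times\{1\}$ used in [5], which we identify with $[0,L]$. Let $r_l$ be the largest number of modes in a group of window $l$, with $r_l=1$ if the window is empty.

**Lemma 5.** *For every $L$ we have $r_l=l^{o(1)}$. Suppose there is $\rho>0$ such that, for all large $l$, some interval of length $l^{-1/2-\rho}$ contains $2r_l$ points of $E$ at mutual distances at least $\exp(-l^{1-\rho})$, and suppose $E$ is infinite. Then $T_{\rm win}=0$.*

*Proof.* A group has diameter $O(l^{-3/2})$. Its integer points $(j^2,n^2)$ lie in a parallelogram of area $O(l^{-1/2})$, so they are collinear for large $l$. If there are at least two of them, they satisfy $Aj^2+Bn^2=M$ with positive integers $A,B=O(l)$ and $M=O(l^2)$.

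An imaginary quadratic field has at most $6\tau(k)$ integers of norm $k$. So the equation $(Aj)^2+ABn^2=AM$ has at most $6\tau(AM)=l^{o(1)}$ solutions. This proves the first assertion.

The modes of a window have distinct indices $j$. The trace on $\Gamma$ of a nonzero eigenfunction is thus a nonzero trigonometric polynomial. As $E$ is infinite, every $\eta(\lambda)$ is positive.

Let $\psi$ be spanned by a group. Its trace $\phi$ is an exponential sum with $k\le2r_l$ distinct frequencies $\omega\in(\pi/L)\mathbb Z$, all of modulus at most $N=\sqrt{l+1}$. Put $\ell=l^{-1/2-\rho}$ and $\delta=\exp(-l^{1-\rho})$. Let $P$ be the polynomial of degree less than $k$ that interpolates $\phi$ at $k$ of the given points. In the sup norm on the given interval, for $i<k$,
$$\|(\phi-P)^{(i)}\|_\infty\le\ell^{k-i}\|\phi^{(k)}\|_\infty,\qquad\|P^{(i)}\|_\infty\le(k/\delta)^k|\psi|_E.$$
The equation $\prod_\omega(\partial-\mathrm i\omega)\phi=0$ then gives
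$$\|\phi^{(k)}\|_\infty\le\big((1+N\ell)^k-1\big)\|\phi^{(k)}\|_\infty+\big((1+N)k/\delta\big)^k|\psi|_E.$$
Since $kN\ell\to0$, the first term on the right can be absorbed. So all derivatives of $\phi$ of order less than $k$ are bounded on the interval by $(l/\delta)^{Ck}|\psi|_E$.

The coefficient of the frequency $\omega$ is isolated by applying $\prod_{\omega'\ne\omega}(\partial-\mathrm i\omega')$, at a further cost $(CN)^k$. Hence $\|\psi\|\le e^{o(l)}|\psi|_E$, and Lemma 4 concludes the proof. ∎

**Corollary.** *In (b)–(d), let $E=\{x_*\}\cup\{x_*+\delta_k:k\ge k_0\}\subset\Gamma$.*

*(a) For every $L$, if $\mathcal N(\delta)\ge(\log1/\delta)^\beta$ for some $\beta>1/2$ and all small $\delta$, then $E$ is controlling in every time. This includes all closed subsets of $\Gamma$ of positive Hausdorff dimension.*

*(b) For every $L$ and every $\alpha\ge1$, the set with $\delta_k=\exp(-k^\alpha)$ is controlling in every time.*

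*(c) Let $L=1$ and $\delta_k=\exp(-k^{\alpha\log\log k})$. Then $E$ is controlling in every time if $0<\alpha<1/\log2$, and in no time if $\alpha>1/\log2$.*

*(d) Let $L^2$ be irrational and not a Liouville number, and let $\delta_k=\exp(-\exp(k^\alpha))$ with $\alpha>0$. Then $T_{\rm eig}=0$. The set $E$ is controlling in every time if $\alpha<1/80$, and in no time if $\alpha>1$.*

*(e) For $L=1$, every $T_*\in(0,\infty)$ is the minimal control time of some countable closed subset of $\Gamma$.*

*Proof.* (a) Choose $\rho>0$ with $\beta(1-\rho)>\frac12+\rho$. The pigeonhole principle gives the hypothesis of Lemma 5. Since (H) holds, Theorem 2 applies.

In (b)–(d) we have $\delta_{k+1}\le\delta_k/2$ for large $k$, so $\mathcal N(\delta)=\#\{k:\delta_k\ge\delta\}+O(1)$. This gives (H) in (b) and (c), and also in (d) when $\alpha<1/80$. Let $k_l=O(\log l)$ be the first index with $\delta_k\le1/l$. Using the points with $k_l\le k<k_l+2r_l$, we see that Lemma 5 applies as soon as
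$$\log(1/\delta_{k_l+2r_l})\le l^{1-\rho}\quad\text{for some }\rho\in(0,\tfrac12]\text{ and all large }l.\tag{10}$$

(b) The left side of (10) is $l^{o(1)}$.

(c) The multiplicity of $\pi^2k$ is at most $4\tau(k)$. So the left side of (10) is at most $l^{\alpha\log2+o(1)}$, which proves the first claim.

For the second, let $\lambda/\pi^2$ be the product of the first $i$ primes congruent to $1$ modulo $4$. Then $r(\lambda)=2^i$, and $i\sim\log\lambda/\log\log\lambda$ by the prime number theorem for progressions. If $T_{\rm eig}$ were finite, (9) would give $\lambda^{\alpha\log2+o(1)}\le K\lambda$. This is false when $\alpha\log2>1$.

(d) Here $r_l=1$ for large $l$, and the left side of (10) is at most $(\log l)^{1+o(1)}$. Hence $T_{\rm eig}=T_{\rm win}=0$. Apply Theorem 2 for $\alpha<1/80$ and Theorem 4 for $\alpha>1$.

(e) Let $q_1$ be a large power of $3$, and let $q_{k+1}$ be the least power of $3$ above $\exp(T_*\pi^2q_k^2)$. Put $n_k=\lfloor q_k^{1/\sqrt{\log\log q_k}}\rfloor$ and
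$$E=\Big\{\frac12+\frac i{q_k}+\frac{i'}{q_{k+1}}:\ k\ge1,\ 0\le i\le n_k,\ 0\le i'\le n_{k+1}\Big\}.$$
This set is countable and closed. It lies within $2n_{k+1}/q_{k+1}=q_{k+1}^{-1+o(1)}$ of the zeros of $\cos(q_k\pi x_1)$. Hence $T_{\rm eig}\ge T_*$.

For the reverse inequality we use a consequence of Lagrange interpolation. If a sum $\sum c_\zeta\zeta^i$ involves at most $M$ distinct $2q$-th roots of unity $\zeta$, then each $|c_\zeta|$ is at most $q^{M-1}$ times the maximum modulus of the sum over $0\le i<M$.

Consider a large eigenvalue $\pi^2N^2$ of multiplicity $r$, with $q_k\le N<q_{k+1}$. The trace of an eigenfunction is a combination of at most $2r$ exponentials $e^{\mathrm i\pi jx_1}$ with $|j|\le N$. These indices $j$ are distinct modulo $2q_{k+1}$.

If $N\ge q_k^2$, we use $2r\le n_{k+1}$. Varying $i'$ recovers the coefficients at cost $q_{k+1}^{2r}=e^{o(N^2)}$.

If $N<q_k^2$, then $2r\le n_k$. Varying $i$ isolates each class of indices modulo $2q_k$, at cost $q_k^{2r}=e^{o(N^2)}$. A class has at most $1+N/q_k$ elements. Varying $i'$ then recovers the coefficients at cost $q_{k+1}^{N/q_k}\le e^{(T_*+o(1))\pi^2N^2}$.

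Finally, every $\eta(\lambda)$ is positive because $E$ is infinite. Thus $T_{\rm eig}=T_*$, and Theorem 3 applies. ∎

When $E=\Gamma$, the regularity of the control in [5] is recovered as follows. Let $u$ be a regular control steering $e^{\varepsilon\partial_{x_2}^2}\theta_0$ to zero in time $T-\varepsilon$, where the one-dimensional semigroups carry Neumann conditions. Then $e^{\varepsilon\partial_{x_1}^2}u(t-\varepsilon)$ steers $\theta_0$ to zero in time $T$. This control is Gevrey of order $1/2$ in $x_1$, and of every order $s>1$ in $t$.

Part (d) shows that Theorem 3 does not extend to all $L$. We have not treated the critical time itself, nor interior sets. For irrational $L^2$ a gap also remains between the exponent $80$ in (H), which we did not optimize, and the exponent $1$ in Theorem 4. Does every exponent larger than $1$ suffice for almost every $L$?

## References

[1] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.* 43, 1971.

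[2] S. Dolecki, "Observability for the one-dimensional heat equation," *Studia Math.* 48, 1973.

[3] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations* 20, 1995.

[4] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

[5] P. Martin, L. Rosier and P. Rouchon, "Null controllability of the 2D heat equation using flatness," arXiv:1304.5426.

[6] P. Martin, L. Rosier and P. Rouchon, "Null controllability of the heat equation using flatness," *Automatica* 50, 2014.

[7] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, "Observability inequalities and measurable sets," *J. Eur. Math. Soc.* 16, 2014.

[8] N. Burq and I. Moyano, "Propagation of smallness and control for heat equations," *J. Eur. Math. Soc.* 25, 2023.

[9] A. W. Green, K. Le Balc'h, J. Martin and M.-A. Orsoni, "On the dimension of observable sets for the heat equation," arXiv:2407.20954.

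[10] S. Huang, G. Wang and M. Wang, "Observability inequality, log-type Hausdorff content and heat equations," arXiv:2411.11573.

[11] "Observability inequalities for heat equations with critical log-type Hausdorff content," arXiv:2612.09649.

[12] Z. Li, Z. Li and Z. Zhou, "Inverse heat source problems from boundary flux and interior observations on sets of low Hausdorff dimension," arXiv:2609.10071.

[13] F. Ammar Khodja, A. Benabdallah, M. González-Burgos, M. Morancey and L. de Teresa, "New results on biorthogonal families in cylindrical domains and controllability consequences," preprint, 2024.

[14] W. A. J. Luxemburg and J. Korevaar, "Entire functions and Müntz–Szász type approximation," *Trans. Amer. Math. Soc.* 157, 1971.

[15] A. Benabdallah, F. Boyer and M. Morancey, "A block moment method to handle spectral condensation phenomenon in parabolic control problems," *Ann. H. Lebesgue* 3, 2020.

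[16] H. Iwaniec and E. Kowalski, *Analytic Number Theory*, American Mathematical Society, 2004.

[17] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., Oxford University Press, 2008.

[18] D. A. Cox, *Primes of the Form $x^2+ny^2$*, Wiley, 1989.
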